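# The Reach of a Float-Safety Certificate: Depth Bounds for ReLU Networks that Compute Checksums

Claude

*Autonomous unpublished manuscript*

## Abstract

Spec2Weights certifies a float32 network for every summation order by checking a budget: at each unit, the absolute terms add up to at most $M=2^{24}$ grid steps. We ask how long a Luhn-type checksum *any* ReLU network can compute within a budget $M$, as $M$ grows and the number $L$ of hidden layers stays fixed. With no size limit the answer is $\Theta(M^L)$ digits. We prove that at size polynomial in $M$ it is at most $M^{(L+1)/2+o(1)}$. For $L\ne2$ this exponent is optimal if the certified domain may omit a fraction $M^{-A}$ of the strings, for arbitrarily large constants $A$. If the domain must contain every string, we reach $\Omega(M^{L/2+1/18})$ digits for $L\ge3$, which fixes the necessary depth to within one layer. With one hidden layer and every string, the shared-row design of Spec2Weights stops at $\Theta(M^{1/2})$ digits. A new construction reaches $\Omega(M^{5/9})$, and no network of width $W$ passes $O(M^{2/3}\log^{1/3}W)$. These are limits of the budget certificate, not of every correct float32 network.

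## 1 Introduction

Bhattacharjee et al. (2026) prove that networks written by a language model are exact in float32. Their main tool is a check on each unit. If the absolute terms of its sum total at most $2^{24}$ steps of a binary grid, nothing is ever rounded. Their Luhn network passes easily: it reads 16 digits, and its largest total is 44,405. But the total grows quadratically with the number of digits. This raises two questions. Could a better writer get more from the same certificate? And how much does each extra layer buy?

We study both for a general budget $M$ and a fixed number $L$ of hidden ReLU layers.

- **A limit for every writer.** No network of size polynomial in $M$ can be certified on more than $M^{(L+1)/2+o(1)}$ digits (Theorem 2). The standard degree argument gives only $O(M^L)$, and exponentially large networks attain that (Theorem 1).
- **Networks that meet it.** For $L\ne2$, polynomial-size networks attain the exponent $(L+1)/2$ on all but a polynomially small fraction of strings. On every string they reach exponent $L/2+1/18$ for $L\ge3$ (Theorem 3). So at polynomial size, $n$ digits with $p$-bit sums take $2\log_2n/p$ layers, to within one, when this ratio is fixed and above 2 (Corollary 1).
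- **The written design is not optimal.** With one hidden layer and every string, the exponent is $1/2$ for a shared weight row. For general rows at polynomial size it lies between $5/9$ and $2/3$ (Theorem 4).

The main technical result does not mention checksums. It bounds how fast the number of interacting pairs of input bits can grow from one layer to the next (Proposition 1).

## 2 Related work and what is new

**Certificates and accumulators.** Summation order can defeat a verifier (Szász et al., 2025). The budget check of Bhattacharjee et al. (2026, Theorem 1) removes that dependence. Colbert et al. (2023) bound the same sum of absolute terms to rule out integer overflow. Neither work bounds what such networks can express. Park et al. (2026) study the expressive power of floating-point networks under general reduction orders, with rounding allowed.

**Lower bounds for parity.** A Luhn-type checksum contains parity. Gate and wire bounds for parity are classical for threshold circuits (Paturi and Saks, 1994; Impagliazzo et al., 1997), and Li et al. (2026) study these measures for sigmoid networks. Hsu (2026) treats ReLU networks after an attention layer by rational approximation. Krishnan and Mossel (2026) trade depth against width for real-valued functions of bits. Size alone cannot give our bound, since parity has a one-hidden-layer network of linear width.

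**Sparse activity.** A budget limits how many active units one unit can read. The closest studied measure is energy, the number of active gates in the whole circuit (Uchizawa et al., 2006). Uchizawa (2020) shows that threshold circuits for parity with depth $d$ and energy $e$ need size $2^{n/(e2^{e+d}\log^en)}$. This is trivial once $e\ge\log n$. Uchizawa and Abe (2023) allow larger energy and discretised ReLUs, but need high communication rank, which parity lacks. Our networks may have polynomially many active units.

**Techniques.** Lemma 1 uses the exchangeable-pair method of Chatterjee (2007). Lemma 2 counts chains in the style of Lubell (1966). The proof of Theorem 4(c) is an exponential form of the sign-choice argument of Bang (1951), which Yehuda and Yehudayoff (2021) and Klein (2023) used for slicing the cube. The divisibility fact in Lemma 7 is classical (see Wilson, 2006). Ardeshir et al. (2023) showed that many directions beat one for parity when the cost is a weight norm. Theorem 4(b) finds a similar effect for integer weights and worst-case activations.

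What we claim is Proposition 1 and Theorems 2–4.

## 3 Networks, targets and certificates

**Targets.** Fix permutations $\sigma_1,\dots,\sigma_n$ of $\{0,\dots,9\}$. A string $d$ of $n$ digits is *valid* if $\sum_i\sigma_i(d_i)\equiv0\pmod{10}$. Luhn is one such scheme, and all results hold for each of them. Digits are given one-hot.

**Networks.** A network has $L$ hidden ReLU layers, one linear output, and integer weights and biases. Its *size* counts units and inputs. A unit with pre-activation $c_0+\sum_jc_jh_j$ has *load* $|c_0|+\sum_j|c_jh_j|$.

**Certificates.** A network is *certified with budget $M$* on a domain $\mathcal D$ if two things hold on every string of $\mathcal D$. All loads are at most $M$. The output is positive if the string is valid and negative otherwise.

Rescaling each layer by its grid turns a ReLU network that passes the Spec2Weights check into an integer network with budget $2^{24}$. Replacing two logits by their difference at most doubles the budget.

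**Parity cubes.** Fix every $\sigma_i(d_i)\bmod5$, and let $x_i=\sigma_i(d_i)\bmod2$. This partitions the strings into cubes $\{0,1\}^n$. In one fifth of the cubes the fixed residues sum to $0$ modulo 5, and there a string is valid iff $x$ has even parity. We call these *parity cubes*. On a cube, each network input depends on at most one bit.

## 4 Theory: what a budget allows

Implied constants may depend on $L$ and on other fixed parameters. Proofs are in App. A.

### 4.1 B1: with no size limit, a layer buys a factor $M$

This baseline combines lookup tables with the degree argument of Minsky and Papert (1969).

**Theorem 1 (Any size).** *A network certified with budget $M$ on all strings has $n\le(2M)^L$. For $M\ge3$ there is one with $n=(M-1)^L$.*

### 4.2 B2: at polynomial size, a layer buys a factor $\sqrt M$

**Theorem 2 (Polynomial size).** *For all $L$, $C$ and $\varepsilon>0$ there is an $A$ with the following property. Let $M\ge A$. If a network with $L$ hidden layers and size at most $M^C$ is certified with budget $M$ on at least a fraction $1-M^{-A}$ of the strings, then*
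$$n\le M^{(L+1)/2+\varepsilon}.$$

The proof tracks two counts. Write $x\oplus i$ for $x$ with bit $i$ flipped, and $\Delta_if(x)=f(x\oplus i)-f(x)$. For a scalar or vector function $f$, put
$$s(f,x)=\#\{i:\Delta_if(x)\ne0\},\qquad \kappa(f,x)=\#\{(i,k):\Delta_i\Delta_kf(x)\ne0\}.$$
These count *sensitive bits* and *interacting pairs*. Pairs with $i=k$ are included. A function with the sign of parity has $\kappa=n^2$ everywhere.

Consider a sequence of instances with $M\to\infty$. A quantity is *negligible* if it is $O(M^{-c})$ for every $c$. A statement holds *almost always* if it fails for a negligible fraction of $x\in\{0,1\}^n$.

**Proposition 1 (One layer).** *Let $n$, $|J|$, $\lambda\ge1$ and $\beta\ge1$ be at most polynomial in $M$. For $j\in J$ let $a_j:\{0,1\}^n\to\mathbb Z\cap[-M,M]$ and $h_j=\mathrm{relu}(a_j)$, and put $h=(h_j)_{j\in J}$. Suppose that almost always*
$$\sum_jh_j\le M,\qquad\text{and}\qquad s(a_j)\le\lambda,\quad\kappa(a_j)\le\beta^2\quad\text{for all }j.$$
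*Then for every fixed $\varepsilon>0$, almost always*
$$s(h)\le M^{1+\varepsilon}\beta,\qquad\kappa(h)\le M^\varepsilon(M\beta^2+\lambda^2).$$

So $\kappa$ gains about a factor $M$ per layer, and it must reach $n^2$ at the output.

### 4.3 B3: the rate is attained

**Theorem 3 (Constructions).** *For large $M$ there are networks of size polynomial in $M$, certified with budget $M$, as follows.*

*(a) On all strings: $n=\Omega(M)$ for $L=2$, and $n=\Omega(M^{L/2+1/18})$ for $L\ge3$.*

*(b) On at least a fraction $1-M^{-A}$ of the strings, for any fixed $A$: $n=\Omega(M^{(L+1)/2}/\log M)$ for $L=1$ and for $L\ge3$.*

By (b), the exponent in Theorem 2 cannot be lowered for any $L\ne2$.

### 4.4 B4: one hidden layer

This is the architecture of the written check-digit networks.

**Theorem 4 (One hidden layer).** *Consider networks with $L=1$ that are certified with budget $M$ on all strings.*

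*(a) If the hidden units share one weight row and differ only in bias, then $M\ge n(n-1)/2$.*

*(b) There is a network with width $O(n^{9/5})$ and $M=O(n^{9/5})$.*

*(c) Every network of width $W\ge2$ has $M=\Omega(n^{3/2}/\sqrt{\log W})$.*

## 5 Results

### 5.1 Depth is fixed to within one layer

Table 1 collects the bounds.

| size | domain | hidden layers | attained | upper bound |
|---|---|---|---|---|
| any | all strings | $L\ge1$ | $L$ | $L$ |
| polynomial | almost all | $L\ne2$ | $(L+1)/2$ | $(L+1)/2$ |
| polynomial | all strings | $L\ge3$ | $L/2+1/18$ | $(L+1)/2$ |
| polynomial | all strings | $2$ | $1$ | $3/2$ |
| polynomial | all strings | $1$ | $5/9$ | $2/3$ |
| any, shared row | all strings | $1$ | $1/2$ | $1/2$ |

*Table 1. The exponent $\log n/\log M$ of the longest certifiable checksum. "Almost all" is meant as in Theorems 2 and 3(b).*

**Corollary 1.** *Fix $\gamma>1$ and let $n=\lfloor M^\gamma\rfloor$. The least depth of a polynomial-size family certified on all strings is $\lceil2\gamma\rceil-1$ or $\lceil2\gamma\rceil$. With no size limit, depth $\lfloor\gamma\rfloor+1$ suffices.*

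Indeed, Theorem 2 forces $L\ge2\gamma-1$. Theorems 3(a) and 1 give the networks, after fixing surplus digits to contribute zero.

### 5.2 Where the written design stops

The Spec2Weights Luhn network uses one shared row, with load $O(n^2)$. By Theorem 4(a), no single-output network of that form meets the float32 budget beyond 5,793 digits, whatever its width. Two hidden layers reach $\lfloor(2^{24}-1)/18\rfloor=932{,}067$ digits (Lemma 6).

## 6 Discussion and limitations

**Why the square root appears.** The following is intuition only. A unit with $\lambda$ sensitive bits and $\beta^2$ interacting pairs looks linear over a range $\rho=\lambda/\beta$. A ReLU does not saturate, so the unit uses about $\rho$ of the budget when it is on. It sits at its kink for a fraction $1/\rho$ of that time. So about $M/\rho^2$ units are at a kink, and each creates $\lambda^2$ pairs. The total is $M\beta^2$. The proof must also rule out rare inputs where many kinks coincide, because a later layer could select those inputs.

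**Limitations.** (i) Theorem 2 is asymptotic at fixed depth and gives no number for $M=2^{24}$. (ii) It shows that longer checksums need superpolynomial size, not exponential size. (iii) For all strings, the gaps in Table 1 remain open. (iv) We do not cover max pooling, rounding or clipping between layers, or certificates that bound a nonzero rounding error.

## A Proofs

### A.1 Proof of Theorem 1

Restrict to a parity cube. Pre-activations are integers in $[-M,M]$, where ReLU agrees with a polynomial of degree at most $2M$. So the output has degree at most $(2M)^L$. It has nonzero correlation with parity, so its degree is $n$.

For the construction, call $\sum_{i\in B}\sigma_i(d_i)\bmod10$ the *residue* of a block $B$ of digits. A layer *exposes* a quantity if it has a group of 0/1 units, exactly one of them on, whose identity determines the quantity. The next layer can then add any integer function of that quantity, at a load equal to its absolute value.

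The input exposes the residues of single digits. Merge $M-1$ blocks with exposed residues. For each possible list of residues, use the unit $\mathrm{relu}(1-\#\text{mismatches})$. These units have load at most $M$ and expose the merged residue. After $L$ layers, output $2\cdot\mathbf 1[\text{valid}]-1$. ∎

### A.2 Proof of Proposition 1

Fix $\varepsilon>0$ and put
$$b=M^\varepsilon\beta,\qquad b'=M^{2\varepsilon}\beta.$$
We prove the bounds with $6\varepsilon$ in place of $\varepsilon$. Probabilities are over uniform $x$ unless stated otherwise. The integer $q$ is an arbitrary constant, and "negl" is a negligible term.

A *local vector* is a list $f$ of $O(1)$ functions $x\mapsto a_j(x\oplus e)$, where each $e$ is a set of $O(1)$ bits. For fixed bounds there are polynomially many local vectors. Almost always, all of them have $s(f)=O(\lambda)$ and $\kappa(f)=O(\beta^2)$. All negligible terms below are uniform in the choices made, so we may add polynomially many of them.

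For a set $E$ of integer vectors, let $n_E(x)=\#\{i:\Delta_if(x)\in E\}$.

**Lemma 1 (Balance).** *For each local $f$ and each $E$, almost always $|n_E-n_{-E}|\le b$.*

*Proof.* Let $u_i=\mathbf 1_E(\Delta_if)-\mathbf 1_{-E}(\Delta_if)$ and $B=\sum_iu_i$. Then $u_i(x\oplus i)=-u_i(x)$. Also $\Delta_iu_k\ne0$ implies $\Delta_i\Delta_kf\ne0$, so $\sum_i|\Delta_iB|\le2\kappa(f)$. Using $|y^{2q-1}-z^{2q-1}|\le2q|y-z|(y^{2q-2}+z^{2q-2})$,
$$\mathbb EB^{2q}=-\tfrac12\sum_i\mathbb E\big[u_i\,\Delta_i(B^{2q-1})\big]\le2q\,\mathbb E\Big[B^{2q-2}\sum_i|\Delta_iB|\Big]\le4q\,\mathbb E[B^{2q-2}\kappa(f)].$$
Hölder's inequality gives $\mathbb EB^{2q}\le(4q)^q\,\mathbb E\kappa(f)^q$. This is $O(\beta^{2q})$, since $\kappa\le n^2$ on the exceptional set. So $\Pr[|B|>b]=O(M^{-2q\varepsilon})$ for every $q$. ∎

**Lemma 2 (Transport).** *Let $f$ be local, $d\ge b$, and $t\le d/b$ an integer. Let $X$ be a set of points at which $n_{E_r}\ge d$ for $r=1,\dots,q$. A round is a sequence of $q$ flips whose increments of $f$ lie in $E_1,\dots,E_q$, in that order. Let $Y$ be the set reachable from $X$ by $t$ rounds. Then $\Pr[X]\le O(\Pr[Y])+\mathrm{negl}$.*

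*Proof.* Call a point *good* if it satisfies the bound $\kappa(f)=O(\beta^2)$ and Lemma 1 for every $E_r$. The *cost* of flipping $i$ at $x$ is $\#\{k:\Delta_i\Delta_kf(x)\ne0\}$. A flip changes each $n_{E_r}$ by at most its cost.

From $x_0\in X$, run $t$ rounds, choosing each flip uniformly among the permitted ones. Abort on reaching a bad point, or when the total cost exceeds $d/2$. Until then there are at least $d/2$ choices, so each flip has expected cost $O(\beta^2/d)$. The expected total is $O(\beta^2/b)=o(d)$. Hence the walk aborts for cost with probability $o(1)$.

Take a path $x_0,\dots,x_m$ that has not aborted. Let step $l$ use the set $E(l)$ and have cost $c_l$. Compare it with the walk that runs backwards from $x_m$, using $-E(m),\dots,-E(1)$. The ratio of the forward probability to the backward probability is
$$\prod_{l=1}^m\frac{n_{-E(l)}(x_l)}{n_{E(l)}(x_{l-1})}\le\prod_{l=1}^m\Big(1+\frac{2(b+c_l)}d\Big)\le e^{2q+1}.$$
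Backward probabilities from a point sum to at most 1. So, summed over all starts in $X$, the probability of being at a given point after $m$ steps without aborting is at most $e^{2q+1}$.

A walk that aborts at a bad point either starts at one or first reaches a neighbour of one. Those points form a negligible set, and there are polynomially many steps. Therefore $(1-o(1))\Pr[X]\le e^{2q+1}\Pr[Y]+\mathrm{negl}$. ∎

Let $1\le v\le2M$ and $b'/2\le d\le n$. Call $j$ *$(v,d)$-steep* at $x$ if:

- **(S1)** at least $d$ bits have $|\Delta_ia_j|\ge v$;
- **(S2)** for each $\theta\in(0,1]$, at most $4d/\theta$ bits have $|\Delta_ia_j|\ge\theta v$;
- **(S3)** $a_j(x)\ge-4vd/b'$.

**Lemma 3 (Few steep units).** *Almost always, the number $N$ of $(v,d)$-steep units is at most $Mb'/(vd)$.*

*Proof.* For a tuple $(j_1,\dots,j_q)$, with repeats allowed, let $f=(a_{j_1},\dots,a_{j_q})$ and
$$E_r=\{\delta\in\mathbb Z^q:\ \delta_r\ge v,\ \ \delta_l\ge-v/(2q)\text{ for all }l\}.$$
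One round raises every entry of $f$ by at least $v/2$.

*Many tuples have many moves.* We claim that for some $c=c(q)>0$ and every $x$, at least $cN^q$ tuples of steep units have $n_{E_r}+n_{-E_r}\ge3cd$ for all $r$.

Say that $j$ *feels* bit $i$ if $|\Delta_ia_j|\ge v/(2q)$. Call $i$ *popular* if at least a fraction $\eta=1/(8q^2)$ of the steep units feel it. By (S2) there are at most $64q^3d$ popular bits. For each steep unit, the bits in (S1) include at least $d/2$ unpopular ones or at least $d/2$ popular ones. One alternative holds for at least half of the steep units. Draw $j_1,\dots,j_q$ independently from those units.

In the unpopular case, condition on $j_r$. Each of its unpopular bits from (S1) is felt by another member with probability at most $2q\eta$. So more than half of them are felt with probability at most $4q\eta$. With probability at least $1-4q^2\eta=1/2$, every $j_r$ therefore keeps $d/4$ such bits that no other member feels. Their increments lie in $E_r\cup-E_r$.

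In the popular case, let $\pi_{i,\pm}$ be the probability that a drawn unit has $\pm\Delta_ia_j\ge v$, for popular $i$. There are at most $128q^3d$ such numbers, and they sum to at least $d/2$. By convexity, $\sum\pi_{i,\pm}^q=\Omega(d)$. This is the expected number of signed popular bits common to the whole tuple. That number is always $O(d)$, so it is $\Omega(d)$ with probability $\Omega(1)$. Each common bit has its increment in $E_r\cup-E_r$ for every $r$. This proves the claim.

*Moving them uses the budget.* Call a tuple *movable* at $x$ if its members satisfy (S3) and $n_{E_r}\ge cd$ for all $r$. Since $b=o(d)$, Lemma 1 shows that almost always at least $cN^q$ tuples are movable.

For each tuple, apply Lemma 2 to the set where it is movable, with $cd$ in place of $d$ and $t=\lfloor cd/b\rfloor$. For large $M$, after $t$ rounds every member has value at least
$$\frac{tv}2-\frac{4vd}{b'}\ge\rho:=\frac{cvd}{3b}.$$
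Almost always at most $M/\rho$ units have value $\rho$ or more. Summing over tuples gives
$$c\,\mathbb EN^q\le O\big((M/\rho)^q\big)+\mathrm{negl}.$$
So $N>Mb'/(vd)$ has probability $O(M^{-q\varepsilon})$, for every $q$. ∎

**Lemma 4 (Total variation).** *Almost always, $\Lambda:=\sum_{i,j}|\Delta_ih_j|\le M^{1+3\varepsilon}\beta$.*

*Proof.* Almost always $\Lambda\le2Mn$, so we may assume $n\ge20b'$. Fix $x$. For each $j$, sort the numbers $|\Delta_ia_j(x)|$ as $w_1\ge\dots\ge w_n$. Let $I_j$ contain the first $l_0=\lceil b'\rceil$ bits in this order.

*Bits outside $I_j$.* Suppose $R_j=\sum_{i\notin I_j}|\Delta_ih_j|$ is positive. Choose $l\ge l_0$ to maximise $lw_l$. Round $l$ and $w_l$ down to powers of two, $d$ and $v$. Then $d\ge b'/2$, and $lw_l<4vd$ for every $l\ge l_0$. This gives (S1), (S2) and $R_j\le4vd\ln n$. Since $R_j>0$, we have $a_j(x)>-w_{l_0}$, which gives (S3). There are $O(\log^2M)$ pairs $(v,d)$. By Lemma 3, almost always $\sum_jR_j=O(Mb'\log^3M)$.

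*Bits inside $I_j$.* Almost always $\sum_j|I_j|h_j(x)=O(Mb')$. It remains to show that almost always
$$\sum_j\sum_{i\in I_j}h_j(x\oplus i)=O(Mb').\tag{1}$$

Let $m=\lfloor n/(20b')\rfloor$. Consider a walk $y_0,y_1,\dots$ that flips independent uniform bits $i_1,i_2,\dots$. It preserves the uniform measure. So from almost every start, it meets a given negligible set within $m$ steps with negligible probability.

We first show that for almost every $y_0$ and all $j$,
$$\Pr[a_j(y_{m-1})\ge a_j(y_0)]\ge\tfrac12-o(1).\tag{2}$$
Telescoping gives
$$a_j(y_{m-1})-a_j(y_0)=\sum_{r<m}\Delta_{i_r}a_j(y_0)+\sum_{l<r<m}\Delta_{i_l}\Delta_{i_r}a_j(y_{l-1}).$$
The pair $(i_l,i_r)$ is independent of $y_{l-1}$. So the second sum vanishes except with probability $m^2\beta^2/n^2+\mathrm{negl}=o(1)$.

For the first sum, apply Lemma 1 with $E=[w,\infty)$ for $w=1,\dots,2M$. Set aside the $\lfloor b\rfloor$ most negative increments at $y_0$, or all negative ones if there are fewer. Each remaining negative increment can then be matched to its own positive increment of at least the same size. Lower each matched positive increment to its partner's size, and replace all unmatched increments by 0. The new increments have a symmetric distribution. They are at most the true ones, except on the bits set aside, which the walk avoids with probability $1-o(1)$. This proves (2).

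Now walk $m$ steps from $x$. Fix $j$, a bit $i\in I_j$ and a step $r$, and condition on $i_r=i$. Flips commute, so the other steps form a walk from $x\oplus i$. They avoid $I_j$ with probability at least $9/10$. By (2), with probability at least $1/3$ they both avoid $I_j$ and end with $h_j\ge h_j(x\oplus i)$. These events are disjoint for different $(r,i)$. Hence
$$\mathbb E\,h_j(y_m)\ge\frac m{3n}\sum_{i\in I_j}h_j(x\oplus i).$$
For almost every $x$, the left sides sum over $j$ to at most $M+\mathrm{negl}$. This gives (1). ∎

Since $s(h)\le\Lambda$, the first bound of the proposition follows.

**Lemma 5 (Pairs inside a level set).** *Let $g$ be a local vector, and let $U$ be a set of points whose membership is determined by $g(x)$. Put*
$$Z_g(x)=\#\{(i,k,j):\ \Delta_kg(x)=0,\ \Delta_i\Delta_kh_j(x)\ne0\},\qquad K=6M^{1+4\varepsilon}\beta^2.$$
*Then $\mathbb E[\mathbf 1_UZ_g]\le K\Pr[U]+\mathrm{negl}$.*

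*Proof.* Fix $i$ and $j$. Write $a'(x)=a_j(x\oplus i)$ and $G=|\Delta_ih_j|=|\mathrm{relu}(a')-h_j|$. Consider the edges $\{x,x\oplus k\}$ with $x\in U$ along which $g$ is constant. Both ends lie in $U$. Give such an edge the weight
$$\omega=\big(h_j(x)+h_j(x\oplus k)\big)\,\mathbf 1[\Delta_i\Delta_ka_j(x)\ne0].$$
Let $\chi=\mathbf 1[\Delta_i\Delta_kh_j(x)\ne0]$. Neither number depends on which end is called $x$.

If $\omega=0$, then either $a_j$ and $a'$ change by the same amount along the edge, or $h_j$ vanishes at both ends. So if $a'$ is constant on the edge, then $\chi\le\omega$.

If $a'$ is not constant, direct the edge so that $a'$ increases. We claim
$$\chi\le G(\text{end})-G(\text{start})+2\omega.\tag{3}$$
Suppose $\omega=0$. For fixed $\delta$, the function $y\mapsto\mathrm{relu}(y+\delta)-\mathrm{relu}(y)$ never changes sign and has nondecreasing absolute value. If instead $h_j$ vanishes at both ends, then $G=\mathrm{relu}(a')$. In both cases $G$ does not decrease, and by integrality it rises by at least 1 when $\chi=1$. Now suppose $\omega\ge1$. Since $\mathrm{relu}(a')$ does not decrease, $G$ falls by at most $\omega$. So (3) holds again.

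Sum over the edges. The differences of $G$ add up to $\sum_{x\in U}G(x)(n_{-E}-n_E)(x)$, where $f=(g,a')$ and $E=\{0\}\times\mathbb Z_{>0}$. Lemma 1 bounds the last factor by $b$. The weights add up to at most $\sum_{x\in U}h_j(x)\,\#\{k:\Delta_i\Delta_ka_j(x)\ne0\}$.

Now sum over $i$ and $j$. Each edge is counted twice in $Z_g$, so
$$\mathbb E[\mathbf 1_UZ_g]\le2b\,\mathbb E[\mathbf 1_U\Lambda]+4\,\mathbb E\Big[\mathbf 1_U\sum_jh_j\,\kappa(a_j)\Big]+\mathrm{negl}.$$
Lemma 4 and the hypotheses finish the proof. ∎

**The bound on $\kappa(h)$.** Take a sequence $(i_l,k_l,j_l)_{l\le r}$. For $l\le r$, let $g_l$ list the functions $a_{j_u}(x\oplus e)$ for all $u\le l$ and all $e\subseteq\{i_1,k_1,\dots,i_l,k_l\}$. Let $g_0$ be empty. Call the sequence a *chain at $x$* if, for every $l\le r$,
$$\Delta_{k_l}g_{l-1}(x)=0\qquad\text{and}\qquad\Delta_{i_l}\Delta_{k_l}h_{j_l}(x)\ne0.$$
Let $N_r(x)$ count the chains of length $r$.

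Whether a given sequence is a chain is determined by $g_r(x)$, and a chain has $Z_{g_r}(x)$ extensions. Summing Lemma 5 over sequences gives $\mathbb EN_{r+1}\le K\,\mathbb EN_r+\mathrm{negl}$. Hence $\mathbb EN_q\le K^q+\mathrm{negl}$.

Almost always, every $g_r$ with $r<q$ has $O(\lambda)$ sensitive bits. Only $O(\lambda^2)$ pairs consist of two such bits. Any other pair counted by $\kappa(h)$ extends the chain in at least one of its two orders. So almost always
$$N_q\ge\big((\kappa(h)-O(\lambda^2))_+/2\big)^q.$$
By Markov's inequality, $\kappa(h)\le O(\lambda^2)+2M^\varepsilon K$ except with probability $O(M^{-q\varepsilon})$. For large $M$ this bound is at most $M^{6\varepsilon}(M\beta^2+\lambda^2)$. Since $q$ is arbitrary, the proposition follows. ∎

### A.3 Proof of Theorem 2

Suppose the theorem fails for some $L,C,\varepsilon$. Taking $A\to\infty$ gives a sequence of counterexamples with $M\to\infty$, whose domains omit a negligible fraction of strings. By averaging, we can choose parity cubes on which the omitted fraction is negligible too. Restrict to these cubes. Clip all pre-activations to $[-M,M]$, which changes nothing on the domain.

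We claim that for each $\ell\le L+1$ and each fixed $\delta>0$, almost always every pre-activation $z$ of layer $\ell$ has
$$s(z)\le M^{(\ell+1)/2+\delta},\qquad\kappa(z)\le M^{\ell+\delta}.$$
For $\ell=0$, an input equals its own ReLU and depends on at most one bit.

For the step, let $z$ be in layer $\ell+1$, and let $J$ index the units it reads with nonzero weight. The weights are integers, so $\sum_{j\in J}h_j\le M$ on the domain. Almost always, all points within distance 2 of $x$ are in the domain. There $z$ is an affine function of $h$, so $s(z)\le s(h)$ and $\kappa(z)\le\kappa(h)$. Apply Proposition 1 with $\lambda=M^{(\ell+1)/2+\delta}$ and $\beta^2=M^{\ell+\delta}$, and take a union bound over $z$. This gives the claim for $\ell+1$, since $\delta$ is arbitrary.

The output is in layer $L+1$. Its sign alternates along every edge inside the domain, so almost always it has $\kappa=n^2$. Hence $n^2\le M^{L+1+\delta}$ for every $\delta>0$ and large $M$. This is a contradiction. ∎

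### A.4 Proof of Theorem 3

We use residues and exposure as in App. A.1.

**Lemma 6 (Blocks).** *For fixed $\ell\ge2$, $\ell$ layers of size polynomial in $n$ and $M$ can expose, within budget $M$ on all strings, the residues of blocks of $\Omega(M^{\ell/2})$ digits. For $\ell=2$ the blocks can have $\lfloor(M-1)/18\rfloor$ digits.*

*Proof.* We expose every *pair* of block residues, including each block paired with itself.

Start with blocks of $k=\lfloor(M-1)/18\rfloor$ digits, whose integer sums $S=\sum\sigma_i(d_i)$ lie in $[0,9k]$. Layer 1 computes $\mathrm{relu}(S-t)$ and $\mathrm{relu}(t-S)$ for $0\le t\le9k$. For each pair of blocks and each $t,t'$, layer 2 computes
$$\mathrm{relu}(1-|S-t|-|S'-t'|)=\mathbf 1[S=t,\ S'=t'].$$
All loads are at most $18k+1$.

For each further layer, merge the blocks in groups of $k=\lfloor\sqrt{(M-1)/648}\rfloor$. Let $y_1,\dots,y_k\in\{0,\dots,9\}$ be the residues in a group, and $S$ their sum. Then
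$$(S-t)^2=\sum_{i,i'}y_iy_{i'}-2t\sum_iy_i+t^2$$
is a sum of functions of exposed pairs. For $0\le t\le9k$ its load is at most $(18k)^2$. So the units $\mathrm{relu}(1-(S-t)^2-(S'-t')^2)$ have load at most $M$. They expose every pair of merged residues. ∎

Write $\phi(u)=\mathrm{relu}(u+1)-2\,\mathrm{relu}(u)+\mathrm{relu}(u-1)$. On integers, $\phi(u)=\mathbf 1[u=0]$.

**Lemma 7 (Last layer).** *Given $k$ exposed residues $y_1,\dots,y_k$, one layer of $O(k^{9/5})$ units and an output decide whether $\sum_iy_i\equiv0\pmod{10}$, with all loads $O(k^{9/5})$ on every input.*

*Proof.* We may assume $k$ is large. Treat the primes $r=2$ and $r=5$ separately.

*Many small sums.* Choose pairwise linearly independent $u_1,\dots,u_k\in\mathbb F_r^m$, with $k\le r^m=O(k)$. Let $[\cdot]$ denote the representative modulo $r$ in $\{0,\dots,r-1\}$. For $a\in\mathbb F_r^m$ put
$$S_a=\sum_{i=1}^k\big([\langle a,u_i\rangle+y_i]-[\langle a,u_i\rangle]\big).$$
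Then $S_a\equiv\sum_iy_i\pmod r$, and forming $S_a$ takes load at most $4k$. For uniform $a$, the terms have mean zero and are pairwise independent. So for every $y$,
$$\sum_aS_a^2=O(k^2),\qquad\sum_a|S_a|=O(k^{3/2}).\tag{4}$$

*Few tables modulo $Q$.* Let $Q=r^\nu$ be the least power of $r$ that is at least $k^{1/5}$. Let $T$ be the cyclic shift on integer functions on $\mathbb F_r$. The polynomial $(X-1)^r-(X^r-1)$ is divisible by $r(X-1)$, and $T^r=1$. So $(T-1)^r$ is a multiple of $r(T-1)$. By induction, $(T-1)^{\nu(r-1)+1}$ is a multiple of $Q$.

On a function of $\langle a,u\rangle$, the forward difference in coordinate $a_l$ acts as $T^{u(l)}-1$, where $u(l)$ is the $l$-th entry of $u$. This is a multiple of $T-1$. Hence every mixed difference of $a\mapsto S_a$ of total order above $\nu(r-1)$ vanishes modulo $Q$.

By Newton's interpolation formula, the table $(S_a\bmod Q)_a$ is determined by its mixed differences at 0 of orders $e\in\{0,\dots,r-1\}^m$ with $\sum_le_l\le\nu(r-1)$. The number $D$ of these orders satisfies
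$$D\le\sum_er^{2\nu-2\sum_le_l/(r-1)}=Q^2\Big(\sum_{l=0}^{r-1}r^{-2l/(r-1)}\Big)^m.$$
The inner sum is $1.25$ for $r=2$ and less than $1.777$ for $r=5$. Both are below $r^{0.36}$. So $D=O(k^{0.76})$, and at most $Q^D$ tables occur as $y$ varies.

*A cover.* Choose $\tau_a\in\mathbb Z_Q$ independently and uniformly. A fixed table differs from $\tau$ at every $a$ with probability at most $e^{-k/Q}=e^{-\Omega(k^{0.8})}$. By a union bound, we can fix $\tau$ so that every $y$ has some $a$ with $S_a\equiv\tau_a\pmod Q$.

For each $a$ with $\tau_a\not\equiv0\pmod r$, and each integer $t\equiv\tau_a\pmod Q$ with $|t|\le4k$, add a test for $S_a=t$. Some test fires iff $\sum_iy_i\not\equiv0\pmod r$. The output is $1-2\sum(\text{tests})$, summed over both primes. There are $O(k^2/Q)$ tests.

*The load.* Implement a test as $\phi(S_a-t)$ if $t>0$, and as $\phi(t-S_a)$ if $t<0$. Its three units have load $O(k)$. They vanish unless $t$ lies between 0 and $S_a$, and then their values are at most $|S_a|$. By (4), the output load is
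$$O\Big(1+\sum_a|S_a|\,(1+|S_a|/Q)\Big)=O(k^{3/2}+k^2/Q)=O(k^{9/5}).\qquad∎$$

**Part (a).** For $L=2$, use one block of Lemma 6. For $L\ge3$, use Lemma 6 with $\ell=L-1$, followed by Lemma 7 with $k=\Theta(M^{5/9})$ blocks. The exponent is $(L-1)/2+5/9=L/2+1/18$.

**Part (b).** Use $k$ blocks: single digits if $L=1$, and those of Lemma 6 with $\ell=L-1$ if $L\ge3$. On a uniform string, their residues are independent and uniform. Let $S$ be their sum. By Hoeffding's inequality, the domain $|S-4.5k|\le B$ has measure at least $1-M^{-A}$ for some $B=O(\sqrt{k\log M})$.

Output $2\sum_t\phi(S-t)-1$, where $t$ runs over the multiples of 10 with $|t-4.5k|\le B$. On the domain this is correct, and the new loads are $O(k+B^2)$. Take $k=\Theta(M/\log M)$ with a small enough constant. ∎

### A.5 Proof of Theorem 4

**(a)** Restrict to a parity cube, and let $S$ be the shared linear form. Every bit changes $S$. Flip the bits one at a time, from the minimiser of $S$ to its maximiser. The output is a continuous piecewise linear function of $S$, and it changes sign $n$ times. So it has at least $n-1$ distinct kinks strictly between the two extremes. Each kink belongs to a unit with nonzero output weight. At the maximiser these units take distinct positive integer values, so the load is at least $1+\dots+(n-1)$.

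**(b)** Apply Lemma 7 to the digits.

**(c)** Restrict to a parity cube, now written $\{\pm1\}^n$, and drop units with zero output weight. Each pre-activation $a_j$ is affine, and its nonzero coefficients $w_{ji}$ have size at least $1/2$. Also $\sum_j\mathrm{relu}(a_j)\le M$ everywhere.

Let $m=\lceil\log_2W\rceil+2$. Theorem 1 gives $n\le2M$, which proves the claim if $n<2m$. So assume $n\ge2m$, and put $t=n/(16M)\le1/8$.

*A tilted measure.* Choose a set $S$ of units to maximise
$$Z_S=\mathbb E\exp\Big(t\sum_{j\in S}a_j\Big).$$
Let $\mu$ have density $\exp(t\sum_{j\in S}a_j)/Z_S$. It is a product measure. Since $Z_S\ge Z_\emptyset=1$, its relative entropy from the uniform measure is at most $tM=n/16$. A bit with mean $\theta$ contributes at least $\theta^2/2$. So at least $n/2$ bits have mean in $[-1/2,1/2]$. Call these bits *free*.

Adding $j$ to $S$, or removing it, cannot increase $Z_S$. So for each $j$ there is a sign $\xi_j$ with $\mathbb E_\mu e^{t\xi_ja_j}\le1$. With $Y_i=e^{t\xi_jw_{ji}x_i/2}$,
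$$\Pr_\mu[\xi_ja_j\ge0]\le\frac{\mathbb E_\mu e^{t\xi_ja_j/2}}{(\mathbb E_\mu e^{t\xi_ja_j})^{1/2}}=\prod_i\Big(1-\frac{\mathrm{Var}\,Y_i}{\mathbb EY_i^2}\Big)^{1/2}.$$
If $i$ is free and $w_{ji}\ne0$, then $Y_i$ takes two values with ratio at least $e^{t/2}$, each with probability at least $1/4$. Its factor is then $e^{-\Omega(t^2)}$.

Call a unit *dense* if it depends on at least half of the free bits. A dense unit has $\Pr_\mu[\xi_ja_j\ge0]\le e^{-\Omega(t^2n)}$.

*A subcube.* Draw $x\sim\mu$ and a uniform set $R$ of $m$ free bits. Consider the subcube through $x$ in the directions $R$. The probability that some non-dense unit depends on all of $R$ is at most $W2^{-m}\le1/4$. Flipping a subset of $R$ changes probabilities by a factor of at most $3^m$. So the probability that some dense unit has $\xi_ja_j\ge0$ somewhere on the subcube is at most $W6^me^{-\Omega(t^2n)}$.

Suppose this last bound is below $1/2$. Then on some subcube, each hidden unit is affine or ignores a bit. Since $m\ge2$, the output is orthogonal to parity there. That is impossible, because it has the sign of parity. Hence $t^2n=O(\log W)$, which is $n^3=O(M^2\log W)$. ∎
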